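# Counterfactual Images from the Variational Gap: Low-Noise Identifiability of Causal VAEs under Orthogonal Rendering

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal disentanglement aims at generative models in which one can intervene on a concept and obtain the image that would have resulted. Labels can identify the concepts and their graph. However, images also have unlabelled factors, and the likelihood does not determine what happens to them under an intervention. We prove that the evidence lower bound (ELBO) can determine it.

We study a CausalVAE-type model with a linear Gaussian causal layer and an additional style code. The encoder reads the image and draws the two codes independently. The concept encoder is Gaussian with a variance floor, the style prior is log-Lipschitz in the concepts, and the decoder is any measurable map. Suppose that the true renderer is bi-Lipschitz with bounded second derivatives, and that concepts and unlabelled factors move the image in orthogonal directions. As the known pixel noise $\sigma$ tends to zero, every model whose population ELBO is within $\sigma^2$ of the supremum recovers the weighted graph with error at most $\sigma^{1-o(1)}$. On bounded ranges of the concepts, it recovers individual counterfactual images with truncated mean error at most $\sigma^{1/2-o(1)}$.

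One noisy bit per concept, with a known logistic link, is enough supervision, and the unlabelled factors may be confounded with the concepts. The conclusion fails for full-covariance encoders. With label weight $1/\sigma$, the optimization tolerance that guarantees correct counterfactuals has exact order $\sigma\sqrt{\log(1/\sigma)}$.

## 1. Introduction

The purpose of a causal representation is to answer counterfactual questions. CausalVAE, proposed by Yang et al. [1], places a structural causal model inside a variational autoencoder (VAE) and ties its coordinates to concept labels. It performs the do-operation by changing one coordinate, propagating the change through the graph, and decoding. Its analysis concerns the labelled concepts. It leaves open whether the decoded picture is the correct counterfactual of the input picture.

Consider the pendulum of [1], and put it in front of a background that varies between images. The angle, the light and the shadow are labelled, and the background is not. One generator moves the pendulum and keeps the background. Another moves the pendulum and exchanges the background for an equally probable one. Both produce the same distribution of images and labels, so no likelihood can separate them. For faces, the unlabelled factor is the identity of the person.

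A VAE, however, maximizes the likelihood minus a variational gap. Earlier work has shown that, for a fixed smooth decoder, the gap of a factorized encoder penalizes non-orthogonal Jacobians [4, 5, 7]. This does not determine the maximizers. They vary with the noise level, and they can oscillate or jump on small sets. Indeed, we exhibit models with wrong counterfactuals whose gap tends to zero.

In this paper we show that, for orthogonal renderers, the maximizers are nevertheless correct. All results concern the population objective at low noise, for the regular renderers and admissible models of Section 3. We make three contributions.

1. **What the do-operation computes.** If the ELBO is sufficiently tight, the learned do-operation follows the path of least change in the image. This holds for every measurable decoder and needs no orthogonality (Theorem 1).
2. **Identifiability beyond the likelihood.** If concepts and unlabelled factors are rendered orthogonally, near-maximizers recover the graph and the individual counterfactual images, even under confounding (Theorem 2).
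3. **Sharpness.** The factorization of the encoder cannot be dropped, and the tolerance obtained with label weight $1/\sigma$ has the right order (Theorem 3). Conversely, so tight an ELBO is possible only if the data have an orthogonal renderer (Theorem 4).

## 2. Related Works

### 2.1 Disentangled Representation Learning and the ELBO

Unsupervised disentanglement is not identifiable [3], and auxiliary variables can restore identifiability [2]. The consistency result in [2] assumes that the encoder family contains the true posterior. Dai and Wipf [8] show that a full-covariance Gaussian encoder can close the gap at low noise. In these settings the ELBO serves as a substitute for the likelihood.

Rolínek et al. [4] and Kumar and Poole [5] related diagonal encoders to orthogonal decoders. The closest work to ours is Reizinger et al. [7]. They prove that, for a fixed regular decoder, the ELBO converges to the likelihood minus the orthogonality contrast of independent mechanism analysis [6]. The idea that the gap is a useful inductive bias comes from these papers. Our contribution is an inequality that is uniform over measurable decoders, and so controls global maximizers.

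Shekhovtsov et al. [9], using a theorem of Arnold and Strauss [10], show that an exactly tight exponential-family VAE has natural parameters that are affine in the sufficient statistics of the data. Their approximate version concerns finite spaces and excludes the near-deterministic regime. Our Lemma 3 uses a local, quantitative form of their observation in that regime.

Other results obtain identifiability by requiring the *learned* decoder to be compositional, additive or orthogonal [11–14]. We impose no such constraint.

### 2.2 Causal Generative Models and Counterfactuals

Labelled causal generative models include [1, 15, 16]. Counterfactuals are not identifiable in general when the exogenous noise is multidimensional [17], and image–label pairs do not determine counterfactual images even when the graph is known [18]. Ribeiro et al. [19] obtain identification for monotone mechanisms through optimal transport. We know of no earlier theorem showing that ELBO maximization over unrestricted decoders identifies counterfactuals that the likelihood leaves undetermined.

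Our proof also uses three classical ideas: horizontal lifts, the Landau–Kolmogorov interpolation inequality, and the counting of jumps along lines, as in free-discontinuity problems [21].

## 3. Causal Disentanglement with Unlabelled Factors

### 3.1 From Exogenous Factors to Images

For a weighted adjacency matrix $A$ of a directed acyclic graph (DAG), let $B_A=(I-A^T)^{-1}$ and $\Sigma_A=B_AB_A^T$. Let $\varphi_A$ be the density of $\mathcal N(0,\Sigma_A)$. The true matrix is $A_0$, and we write $B_0,\Sigma_0$ accordingly. The concepts $z\in\mathbb R^n$, unlabelled factors $v\in\mathbb R^m$ and image $x\in\mathbb R^d$ are generated by

$$z=B_0\epsilon,\qquad p(v|z)\propto e^{-|v|^2/2+U(z,v)},\qquad x=F(z,v)+\sigma\xi. \tag{1}$$

Here $\epsilon$ and $\xi$ are standard Gaussian, $\xi$ is independent of $(z,v)$, and $U$ is $C^1$ with bounded gradient. We read the dependence between $\epsilon$ and $v$ as confounding, so interventions on concepts leave $v$ unchanged. The density of $x$ is $p_0$. The partial Jacobians of the *renderer* $F$ are $F_z$ and $F_v$.

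**Assumption 1 (regular renderer).** $F$ is $C^2$ with bounded first and second derivatives, and $|F(a)-F(a')|\ge |a-a'|/C$ for all $a,a'$.

**Assumption 2 (informative labels).** Given $(z,v,\xi)$, the label $u$ has a known law $p(u|z)$, and

$$C^{-1}e^{-C|z|}\min\{1,|z-z'|^2\}\le \mathrm{KL}\big(p(\cdot|z)\,\|\,p(\cdot|z')\big)\le C|z-z'|^2. \tag{2}$$

This holds for $u\sim\mathcal N(z,I)$. It also holds for independent binary labels with $\Pr(u_i=1|z)=1/(1+e^{-z_i})$, because the second derivative of $\log(1+e^t)$ lies between $e^{-|t|}/4$ and $1/4$.

Assumptions 1 and 2 are in force throughout. The next one is used only where stated.

**Assumption 3 (orthogonal rendering).** $F_z^TF_v=0$ everywhere.

This holds if no pixel responds to both groups of factors at the same point. It also allows shared pixels. An example is $F(z,v)=(z,\ b(v)G(z),\ v)$ with $|G|\equiv1$, where the concepts move a pattern $G$ whose brightness $b$ is unlabelled. Nothing is assumed about angles within either group.

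### 3.2 A Probabilistic Model with a Style Code

A model has a concept code $c\in\mathbb R^n$ and a style code $s$ in any standard Borel space with a $\sigma$-finite reference measure. Its generative and inference densities are

$$P(x,c,s)=\varphi_A(c)\,\pi(s|c)\,\mathcal N\big(x;f(c,s),\sigma^2I\big), \tag{3}$$

$$Q(x,c,s)=p_0(x)\,r(c|x)\,q(s|x),\qquad r(\cdot|x)=\mathcal N\big(h(x),S(x)\big). \tag{4}$$

The model is **admissible** if $\pi>0$ and

$$S(x)\succeq\lambda\sigma^2I,\qquad |\log\pi(s|c)-\log\pi(s|c')|\le\Lambda|c-c'|.$$

The constants are fixed, with $0<\lambda\le1/\sup\|F_z\|^2$ and $\Lambda\ge2\sup|\nabla_zU|$. When $U=0$ one may take $\Lambda=0$, which gives the usual independent style prior. Apart from these conditions, $f,h,S,q,\pi$ are arbitrary measurable functions and may depend on $\sigma$.

### 3.3 The Do-Operation

Setting $z_i$ to $z_i+t$ and propagating through the graph changes $z$ to $z+tB_0e_i$. The model answers this query by encoding $x$, adding $tB_Ae_i$ to $c$, and decoding with the same $s$. Write $\langle y\rangle=\min\{1,|y|\}$. For a fixed $R\ge1$, the counterfactual error is

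$$\mathrm{Err}=\sup_{i,\ |t|\le R}\ \mathbb E\Big[\big\langle f(c+tB_Ae_i,s)-F(z+tB_0e_i,v)\big\rangle;\ |z|\le R\Big]. \tag{5}$$

Unmarked expectations refer to the data together with codes drawn from the encoder.

We put $L=\log(1/\sigma)$ and take $\sigma$ small. Constants $C$ may depend on the data model and on $\lambda,\Lambda,R$, but not on $\sigma$ or the learned model. The letter $K$ denotes a factor $e^{C\sqrt L}=\sigma^{-o(1)}$. Both may change from line to line.

## 4. Learning Strategy

### 4.1 The Evidence Lower Bound

For a label weight $\gamma\in[1,1/\sigma]$, the objective is

$$\mathrm{ELBO}_\gamma=\mathbb E\Big[\log\frac{P(x,c,s)}{r(c|x)q(s|x)}+\gamma\log p(u|c)\Big]. \tag{6}$$

For $\gamma=1$ this is the ordinary ELBO of images and labels. For Gaussian labels its last term is, up to a constant, the penalty $-|c-u|^2/2$ that the conditional prior contributes in [1]. We differ from [1] in adding a style code, counting the encoder's entropy once, withholding $u$ from the encoder, and omitting the Mask Layer and the auxiliary losses.

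Define

$$\Delta=\mathbb E[\log p_0(x)+\gamma\log p(u|z)]-\mathrm{ELBO}_\gamma,$$

$$\delta=\sigma^2+\mathrm{KL}(Q\|P),\qquad \ell^2=\sigma^2+\mathbb E\langle c-z\rangle^2 .$$

**Proposition 1.** Every model satisfies $\Delta\ge0$, $\delta\le\sigma^2+\Delta$ and $\ell^2\le\sigma^2+K\Delta/\gamma$. Under Assumption 3 there is an admissible *reference model*, with Gaussian $q$, for which $\Delta\le C\gamma\sigma^2$.

### 4.2 Learning the Causal Structure

**Proposition 2.** If $\ell+\sqrt\delta$ is below a small constant, then $\|A-A_0\|\le C(\ell+\sqrt\delta)$.

Both propositions are proved in Appendix A.

## 5. Identifiability Analysis

Suppose that the concepts move with velocity $w$. The velocity of $v$ that changes the image least is $\Gamma w$, where

$$\Gamma=-(F_v^TF_v)^{-1}F_v^TF_z. \tag{7}$$

By Assumption 1, $\Gamma$ is bounded and Lipschitz.

**Definition 1.** The *least-change transport* is $T_w(z,v)=(z+w,v(1))$, where $v'(t)=\Gamma(z+tw,v(t))w$ and $v(0)=v$.

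Assumption 3 says exactly that $\Gamma=0$. In that case $T_w(z,v)=(z+w,v)$.

**Theorem 1.** Under Assumptions 1 and 2, every admissible model and every $|w|\le R$ satisfy

$$\mathbb E\Big[\big\langle f(c+w,s)-F(T_w(z,v))\big\rangle;\ |z|\le R\Big]\ \le\ \frac{C\,\delta}{\sigma\sqrt L}+\frac{K\,\ell\,\delta^{1/4}}{\sigma}. \tag{8}$$

The first term accounts for jumps of the decoder during the intervention. The second accounts for gradual drift.

**Theorem 2.** Let Assumptions 1–3 hold, and take suprema over admissible models.

(a) Let $\gamma=1$ and $\sigma^2\le\theta\le\sigma^{4/3}$. Every admissible model whose ELBO is within $\theta$ of the supremum satisfies

$$\|A-A_0\|\le K\sqrt\theta,\qquad \mathrm{Err}\le K\theta^{3/4}/\sigma .$$

In particular, for $\theta=\sigma^2$ the errors are at most $\sigma^{1-o(1)}$ and $\sigma^{1/2-o(1)}$.

(b) Let $\gamma=1/\sigma$. Along any sequence of admissible models whose ELBO is within $o(\sigma\sqrt L)$ of the supremum, $A\to A_0$ and $\mathrm{Err}\to0$.

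In both cases, thresholding the entries of $|A|$ at $\sigma^{1/3}$ returns the true DAG for small $\sigma$.

Theorem 2 also holds over any smaller class that contains the reference model. For example, if all columns of $DF$ are mutually orthogonal, it holds for ordinary diagonal Gaussian encoders with the variance floor. The proofs are in Appendix B.

## 6. Counterexamples and a Converse

We first show that the result depends on the factorization in (4), and that the tolerance in Theorem 2(b) cannot be improved. Put $w=tB_0e_i$.

**Theorem 3.** Let Assumptions 1–3 hold, and let $\gamma\in[1,1/\sigma]$.

(a) Let $\Psi(z,v)=(z,\Psi_z(v))$ be a smooth diffeomorphism that is the identity outside a compact set, and let $\Lambda$ be large enough. If the encoder may be jointly Gaussian in $(c,s)$ with full covariance, there are models with $A=A_0$ and $\Delta\le C\gamma\sigma^2$ for which

$$f(c+w,s)\to F\big(z+w,\ \Psi_{z+w}\Psi_z^{-1}v\big)\quad\text{in probability}.$$

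Here $C$ also depends on $\Psi$.

(b) If $U=0$, there are admissible models with $A=A_0$ and $\Delta\le C\sigma\sqrt L$ for which $f(c+w,s)\to F(z+w,-v)$ in probability on the event $\{z_i<0,\ z_i+t>1\}$.

Thus a more expressive encoder loses the guarantee, at the same order of tolerance at which the factorized encoder succeeds. The next result describes the role of Assumption 3.

**Theorem 4.** Let Assumptions 1 and 2 hold.

(a) Let $\gamma=1/\sigma$. Suppose that admissible models with $\Delta=o(\sigma\sqrt L)$ exist along a sequence $\sigma\to0$. Then $T_{w'}\circ T_w=T_{w+w'}$ for all $w,w'$. Moreover, $\tilde F(z,v)=F(T_z(0,v))$ is an orthogonal $C^1$ renderer of the same data, after reparametrizing the unlabelled factors.

(b) Let $n=1$ and $\gamma=1$. Let $F$ be smooth and orthogonal outside a compact set, with arbitrary angles inside it. Take $\lambda$ small enough and $\Lambda$ large enough. Then admissible models within $\sigma^2$ of the supremum satisfy $f(c+t,s)\to F(T_t(z,v))$ in probability. Their counterfactuals are consistent for every $t$ if and only if Assumption 3 holds.

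The proofs are in Appendix C.

## 7. Conclusion

At low noise and under orthogonal rendering, maximizing the ELBO over admissible models identifies the causal graph and the counterfactual images. The labels locate the concepts, and the factorized encoder keeps the remaining factors fixed during an intervention.

The results concern the population optimum and say nothing about finite samples or gradient descent. We do not know whether the variance floor can be removed or whether the rate $\sigma^{1/2}$ is optimal. For $\gamma=1$, we have only placed the critical tolerance between $\sigma^{4/3+o(1)}$ and $\sigma\sqrt L$.

## Appendix A. Proofs of Propositions 1 and 2

### A.1 Two Tools

Write $a=(z,v)$ and $J=DF$. For $y\in\mathbb R^d$, let $\hat a(y)$ be a measurable minimizer of $|y-F(\cdot)|$.

**Lemma 1.** If $|y-F(a)|\le\rho$, then $|\hat a(y)-a|\le C\rho$ and

$$J(a)^TJ(a)\,(\hat a(y)-a)=J(a)^T(y-F(a))+O(\rho^2).$$

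*Proof.* We have $|F(\hat a)-F(a)|\le2\rho$, which gives the first claim. Stationarity gives $J(\hat a)^T(y-F(\hat a))=0$, so $J(a)^T(y-F(\hat a))=O(\rho^2)$. Now expand $F(\hat a)$ around $a$. ∎

**Lemma 2.** Let $g=\log(Q/P)$. Then $\mathbb E_P\langle g\rangle^2+\mathbb E_Q\langle g\rangle^2\le C\delta$. Every function $Y(x,c,s)\in[0,1]$ satisfies $\mathbb E_PY\le2\mathbb E_QY+2\delta$, and the same holds with $P$ and $Q$ exchanged.

*Proof.* We have $\int(\sqrt Q-\sqrt P)^2\le\mathrm{KL}(Q\|P)\le\delta$. For the first claim, use $(\sqrt Q-\sqrt P)^2=\max(P,Q)(1-e^{-|g|/2})^2$. For the second, use $P\le2Q+2(\sqrt P-\sqrt Q)^2$. ∎

Under $P$, the vector $(x-f(c,s))/\sigma$ is standard Gaussian. Since $\delta\ge\sigma^2$, Lemma 2 shows that under the data and the encoder,

$$|x-f(c,s)|+|x-F(a)|\le C\sigma\sqrt L\quad\text{outside probability } C\delta. \tag{9}$$

Also $|a|\le C\sqrt L$ outside probability $\sigma^2$, because $\nabla U$ is bounded.

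### A.2 Proof of Proposition 1

The code $c$ is independent of $u$ given $z$. Hence

$$\Delta=\mathrm{KL}(Q\|P)+\gamma\,\mathbb E\,\mathrm{KL}\big(p(\cdot|z)\,\|\,p(\cdot|c)\big).$$

The three inequalities follow, using (2) on the event $|z|\le C\sqrt L$.

For the reference model, take $A=A_0$, $\pi(s|c)=p(v=s\,|\,z=c)$ and $f=F$. Encode $a'=(c,s)$ by

$$\mathcal N\big(\hat a,\ \sigma^2(J(\hat a)^TJ(\hat a))^{-1}\big),\qquad \hat a=\hat a(x).$$

Assumption 3 makes this covariance block diagonal, and it is used nowhere else in this proof. The model is admissible by the choice of $\lambda$ and $\Lambda$. Lemma 1 gives $\mathbb E|c-z|^2\le C\sigma^2$, so the label term is at most $C\gamma\sigma^2$.

Here $P$ is the true law of $(x,a)$, so $P$ and $Q$ have the same $x$-marginal. Put $b=a'-\hat a$. Up to a function of $x$, the log-ratio $g$ equals

$$W=\frac{|x-F(a')|^2-|x-F(\hat a)|^2-|J(\hat a)b|^2}{2\sigma^2}-\log\frac{p(a')}{p(\hat a)},$$

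where $p$ is the density of $(z,v)$. The Taylor remainder of $F$ is $O(\min\{|b|,|b|^2\})$, and $x-F(\hat a)$ is orthogonal to the range of $J(\hat a)$. Therefore

$$|W|\le C\sigma^{-2}\big(|x-F(\hat a)|\,|b|^2+|b|^3\big)+C|b|\,(1+|\hat a|+|b|).$$

Under both $P$ and $Q$, the variables $|b|/\sigma$, $|x-F(\hat a)|/\sigma$ and $|\hat a|$ have bounded moments of every order. So $\mathbb E_PW^2+\mathbb E_QW^2\le C\sigma^2$.

Let $D=\mathrm{KL}(Q\|P)+\mathrm{KL}(P\|Q)=\int W(Q-P)$. Factoring $Q-P=(\sqrt Q-\sqrt P)(\sqrt Q+\sqrt P)$ and applying Cauchy–Schwarz gives $D\le C\sigma\sqrt D$. Hence $D\le C\sigma^2$. ∎

### A.3 Proof of Proposition 2

For a unit vector $t$, Pinsker's inequality gives

$$|\mathbb E_P\cos(t\cdot c)-\mathbb E\cos(t\cdot z)|\le C(\sqrt\delta+\ell).$$

The two expectations are $e^{-t^T\Sigma_At/2}$ and $e^{-t^T\Sigma_0t/2}$. Hence $\|\Sigma_A-\Sigma_0\|\le C(\ell+\sqrt\delta)$.

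Fix a causal order of $A$. Regressing each coordinate on its predecessors is a smooth map on positive definite matrices, and it sends $\Sigma_A$ to $A$. Let $A'$ be the image of $\Sigma_0$. Then $\|A-A'\|\le C\|\Sigma_A-\Sigma_0\|$, and so $\|\Sigma_{A'}-\Sigma_0\|\le C(\ell+\sqrt\delta)$.

There are finitely many orders, hence finitely many possible $A'$. For small $\ell+\sqrt\delta$ we must therefore have $\Sigma_{A'}=\Sigma_0$. Peters and Bühlmann [20, Theorem 1] prove that the law of an acyclic linear Gaussian model with equal error variances determines its DAG, and hence its coefficients. Thus $A'=A_0$. ∎

## Appendix B. Identifiability

**Sketch of the proof of Theorem 1.** Divide the intervention into steps of length at most $\sigma$. In the ratio of $Q$ at two neighbouring concept codes, the style encoder cancels. Comparing with $P$ shows that the decoder's step is the slope, in $x$, of a log-ratio of the concept encoder. That log-ratio is locally almost affine, and the labels keep it from growing when only $v$ changes. Its slope in those directions is therefore small. Exceptional steps are harmless unless about $\sqrt L$ of them occur.

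**Details.** Put $\Theta=\ell\delta^{1/4}/\sigma$. We may assume $\delta\le\sigma\sqrt L$ and $\Theta\le1$, since otherwise (8) is trivial. Then

$$\sigma\le\ell\le\sqrt\sigma\le\delta^{1/4}\le\Theta. \tag{10}$$

By Proposition 2, $\varphi_A$ is bounded above and below on bounded sets. Let $M=\lceil R/\sigma\rceil$ and $\eta=w/M$, so that $|\eta|\le\sigma$.

### B.1 Most Steps Follow the Least-Change Direction

Let $\bar a=(\bar z,\bar v)=\hat a(f(c,s))$ be the true coordinates of the decoded image. A superscript $+$ denotes evaluation at $(c+\eta,s)$. Define

$$\mathrm{slip}(c,s)=\big|\bar v^+-\bar v-\Gamma(\bar a)(\bar z^+-\bar z)\big| .$$

**Lemma 3.** $\mathbb E\langle\mathrm{slip}/\sigma\rangle\le K\Theta$.

*Proof.* Fix a coordinate vector $e\in\mathbb R^m$ and put

$$x_j=F(z,v+j\sigma e)+\sigma\xi,\qquad N=\lceil\delta^{-1/4}\rceil\le2\sigma^{-1/2}.$$

Thus $x_0=x$. On the event $\Omega=\{|v|\le C\sqrt L\}$, shifting $v$ by $j\sigma e$ with $|j|\le N$ changes its conditional density by a factor of at most 2.

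*Step 1: $g$ is small at neighbouring points.* We claim that

$$\mathbb E\langle g(x_j,c,s)\rangle^2+\mathbb E\langle g(x_j,c+\eta,s)\rangle^2\le K\delta\qquad(j=-1,0,1). \tag{11}$$

Consider the event on which $\Omega$ and (9) hold, $|g(x,c,s)|\le1$, and $|\sigma\nabla\log p_0(x_j)|\le C\sqrt L$. Its complement has probability at most $C\delta$. For the last condition, note that $\sigma\nabla\log p_0(x)=-\mathbb E[\xi|x]$ is sub-Gaussian, and that the law of $x_j$ on $\Omega$ has density at most $2p_0$.

On this event $P(x,c,s)\le KP(x_j,c,s)$, because $|x_j-x|\le C\sigma$. Also $p_0(x)\ge p_0(x_j)/K$, because $\log p_0(x)+|x|^2/(2\sigma^2)$ is convex. Hence

$$r(c|x)q(s|x)=e^{g(x,c,s)}\frac{P(x,c,s)}{p_0(x)}\le K\,\frac{P(x_j,c,s)}{p_0(x_j)} .$$

Integrate first over $(c,s)$ and then over $x_j$. This bounds the first term of (11) by $K\mathbb E_P\langle g\rangle^2+C\delta\le K\delta$.

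Next, given $(a,\xi,s)$, the code $c$ is Gaussian with covariance $S\succeq\lambda\sigma^2I$. The variable $\eta^TS^{-1}(c-h)$ has variance at most $1/\lambda$. So $r(c|x)\le Kr(c+\eta|x)$ outside probability $\sigma^2$. For every $Y\in[0,1]$ it follows that

$$\mathbb E\,Y(a,\xi,c+\eta,s)\le K\,\mathbb E\,Y(a,\xi,c,s)+\sigma^2 .$$

This completes the proof of (11). Applied to (9), it also gives

$$|f-F(a)|+|f^+-F(a)|\le C\sigma\sqrt L\quad\text{outside probability }K\delta. \tag{12}$$

*Step 2: the style encoder cancels.* Define

$$\psi_c(y)=\log\frac{r(c+\eta|y)}{r(c|y)}=\eta^TS(y)^{-1}\big(h(y)-c-\eta/2\big).$$

Wherever $g$ is finite, (3) and (4) give

$$\psi_c(y)=\frac{(f^+-f)\cdot y}{\sigma^2}+\mathrm{const}(c,s)+g(y,c+\eta,s)-g(y,c,s).$$

We have $x_1-x_0=\sigma F_v(a)e+O(\sigma^2)$ and $x_1-2x_0+x_{-1}=O(\sigma^2)$. Put

$$D_j(c)=\psi_c(x_{j+1})-2\psi_c(x_j)+\psi_c(x_{j-1}).$$

Then (11) and (12) imply

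$$\mathbb E\Big\langle\psi_c(x_1)-\psi_c(x_0)-\frac{(f^+-f)\cdot F_v(a)e}{\sigma}\Big\rangle^2\le K\delta,\qquad \mathbb E\langle D_0(c)\rangle^2\le K\delta. \tag{13}$$

*Step 3: interpolation.* The function $D_j$ is affine in $c$, with coefficients depending only on $(a,\xi)$. Set

$$\omega_j=|D_j(h(x_j))|+\sigma|\nabla D_j|,\qquad H_j=1+|c-h(x_j)|/\sigma .$$

Then $|D_j(c)|\le\omega_jH_j$ and $|\psi_c(x_j)|\le H_j/\lambda$.

Given $(a,\xi)$, the variable $D_0(c)$ is Gaussian with second moment at least $\omega_0^2/C$. By the Paley–Zygmund inequality, every Gaussian variable $Y$ satisfies $\mathbb E\langle Y\rangle^2\ge C^{-1}\min\{1,\mathbb EY^2\}$. Thus (13) gives $\mathbb E\langle\omega_0\rangle^2\le K\delta$. Shifting $v$ gives

$$\mathbb E[\langle\omega_j\rangle^2;\Omega]\le K\delta\qquad(0\le j\le N).$$

The code $c$ is symmetric about $h(x)$, so $\mathbb E\langle h(x)-z\rangle^2\le2\ell^2$. Shifting $v$ leaves $z$ unchanged, so $\mathbb E[\langle h(x_j)-z\rangle^2;\Omega]\le4\ell^2$.

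Let $\Omega'\subset\Omega$ be the event on which $|c-z|$ and all $|h(x_j)-z|$, $0\le j\le N$, are at most 1. Its complement has probability at most $\sigma^2+CN\ell^2\le C\Theta$. Moreover $\mathbb E[H_j^2;\Omega']\le C\ell^2/\sigma^2$.

The discrete Taylor formula reads

$$\psi_c(x_N)-\psi_c(x_0)=N\big(\psi_c(x_1)-\psi_c(x_0)\big)+\sum_{j=1}^{N-1}(N-j)D_j(c).$$

Since $H_j\ge1$, it implies

$$\langle\psi_c(x_1)-\psi_c(x_0)\rangle\le\frac{H_0+H_N}{\lambda N}+\sum_{j=1}^{N-1}\langle\omega_j\rangle H_j .$$

By Cauchy–Schwarz, the expectation of the right side on $\Omega'$ is at most $K(\ell/\sigma)(N^{-1}+N\sqrt\delta)\le K\Theta$. Combining this with (13) and summing over $e$ gives

$$\mathbb E\big\langle F_v(a)^T(f^+-f)/\sigma\big\rangle\le K\Theta .$$

Finally, suppose (12) holds. Apply Lemma 1 to $f$ and $f^+$, subtract, and take the rows corresponding to $v$. Since $\Gamma$ is Lipschitz, this gives $\mathrm{slip}\le C|F_v(a)^T(f^+-f)|+C\sigma^2L$. The lemma follows. ∎

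### B.2 A Large Jump Needs Many Exceptional Steps

Fix $s$, and define two functions of $x$:

$$\mu_c(x)=\frac{Q(x,c,s)}{\varphi_A(c)\pi(s|c)},\qquad \nu_c(x)=\mathcal N\big(x;f(c,s),\sigma^2I\big).$$

Put

$$\kappa(c,s)=\int\Big(\mu_c\log\frac{\mu_c}{\nu_c}-\mu_c+\nu_c\Big)dx\ \ge0 .$$

Then $\mathbb E_P\kappa=\mathrm{KL}(Q\|P)\le\delta$. Call $(c,s)$ *good* if $\kappa(c,s)\le1/100$.

**Lemma 4.** Let $j\ge1$. If $(c-\eta,s)$, $(c,s)$ and $(c+j\eta,s)$ are good, then

$$|f(c+j\eta,s)-f(c,s)|\le\sigma e^{Cj^2}.$$

*Proof.* At a good point, $\int(\sqrt{\mu_c}-\sqrt{\nu_c})^2\le\kappa\le1/100$. So $\mu_c$ has total mass at most 2, and mass at least $1/2$ within distance $C\sigma$ of $f(c,s)$. Young's inequality states that

$$Y\mu\le\big(\mu\log(\mu/\nu)-\mu+\nu\big)+\nu(e^Y-1).$$

With $Y=|x-f(c,s)|^2/(4\sigma^2)$, it shows that every good point satisfies

$$\int|x-f(c,s)|^2\mu_c\,dx\le C\sigma^2. \tag{14}$$

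The function $c\mapsto\log(r(c|x)/\varphi_A(c))$ is quadratic, with Hessian at least $-I/(\lambda\sigma^2)$. Also $\log\pi(s|c)$ is $\Lambda$-Lipschitz. Hence, wherever $\mu_c>0$,

$$\log\frac{\mu_{c+j\eta}}{\mu_c}\ge-j\log\frac{\mu_{c-\eta}}{\mu_c}-\frac{j^2}{\lambda}-2\Lambda j\sigma .$$

The set $\{\mu_{c-\eta}>8\mu_c\}$ has $\mu_c$-mass at most $1/4$. Outside it, $\mu_{c+j\eta}\ge e^{-Cj^2}\mu_c$. So $\mu_{c+j\eta}$ has mass at least $e^{-Cj^2}/4$ within distance $C\sigma$ of $f(c,s)$. Now apply (14) at $c+j\eta$. ∎

### B.3 Proof of Theorem 1

Work under $P$, on the event $|c|\le R+1$. Put $c_j=c+j\eta$. On this event, for $-1\le j\le M$, the law of $(c_j,s)$ is at most $C$ times the prior. Write $\bar a_j=(\bar z_j,\bar v_j)=\bar a(c_j,s)$ and $\alpha_j=\bar z_j-c_j$.

Call an index $j\in\{0,\dots,M\}$ *regular* if:

- $(c_{j-1},s)$ and $(c_j,s)$ are good;
- $f(c_j,s)$ is within $C\sigma\sqrt L$ of the range of $F$;
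- $|\alpha_j|\le1$.

Markov's inequality, (9), and Lemmas 1 and 2 give

$$P(j\text{ is irregular})\le C(\delta+\ell^2),\qquad \mathbb E_P\langle\alpha_j\rangle\le C(\ell+\sigma\sqrt L+\delta)\le K\Theta. \tag{15}$$

Let $k_0=\lfloor b_0\sqrt L\rfloor$, with $b_0\in(0,1]$ so small that the bound of Lemma 4 is at most $\sigma^{3/4}$ for $j\le k_0$. Discard the event that $0$ or $M$ is irregular, or that at least $k_0$ indices are irregular. By (15) and (10), its probability is at most

$$\frac{C(\delta+\ell^2)}{\sigma\sqrt L}\le\frac{C\delta}{\sigma\sqrt L}+C\Theta .$$

On the remaining event, let $j'$ denote the next regular index after a regular $j<M$. Lemma 4 and Assumption 1 give

$$|\bar a_{j'}-\bar a_j|\le\begin{cases}C\sigma\sqrt L,&j'=j+1,\\ C\sigma^{3/4},&j'>j+1.\end{cases} \tag{16}$$

The second case occurs fewer than $k_0$ times. All sums below run over regular indices. Define

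$$X=\sigma^{3/4}\sqrt L+|\alpha_0|+|\alpha_M|+\sigma\sqrt L\sum_j\Big(\big\langle\mathrm{slip}(c_j,s)/\sigma\big\rangle+|\alpha_j|\Big).$$

By Lemmas 2 and 3 and by (15), the expectation of $X$ on the remaining event is at most $K\Theta$.

When $j'=j+1$, (16) shows that $\mathrm{slip}\le C\sigma\sqrt L\,\langle\mathrm{slip}/\sigma\rangle$ at $(c_j,s)$. Hence, for every regular $k$,

$$\bar v_k-\bar v_0=\sum_{j<k}\Gamma(\bar a_j)(\bar z_{j'}-\bar z_j)+O(X).$$

Substitute $\bar z_j=c_j+\alpha_j$. Summation by parts and (16) bound $\sum_{j<k}\Gamma(\bar a_j)(\alpha_{j'}-\alpha_j)$ by $C(X+|\alpha_k|)$. Since $|c_{j'}-c_j|\le\sigma\sqrt L$, replacing $\Gamma(\bar a_j)$ by $\Gamma(c_j,\bar v_j)$ in the remaining sum costs $O(X)$. Thus

$$\bar v_k-\bar v_0=\sum_{j<k}\Gamma(c_j,\bar v_j)(c_{j'}-c_j)+O(X+|\alpha_k|).$$

The solution in Definition 1 that starts at $(c,\bar v_0)$ satisfies the same recursion with error $O(\sigma\sqrt L)$. Also $\sum_j|c_{j'}-c_j|\le R$ and $\sum_j|c_{j'}-c_j||\alpha_j|\le X$. The discrete Gronwall inequality therefore gives

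$$|\bar a_M-T_w(c,\bar v_0)|\le CX .$$

Since $M$ is regular, $f(c+w,s)$ is within $C\sigma\sqrt L$ of $F(\bar a_M)$. We have proved

$$\mathbb E_P\Big[\big\langle f(c+w,s)-F\big(T_w(c,\bar v(c,s))\big)\big\rangle;\ |c|\le R+1\Big]\le\frac{C\delta}{\sigma\sqrt L}+K\Theta. \tag{17}$$

Lemma 2 transfers (17) to $Q$. By (9) and Lemma 1, the point $(c,\bar v)$ is within $|c-z|+C\sigma\sqrt L$ of $(z,v)$ outside probability $C\delta$. The event $|z|\le R$ implies $|c|\le R+1$ outside probability $\ell^2$. Since $F\circ T_w$ is Lipschitz, (8) follows. ∎

### B.4 Proof of Theorem 2

By Proposition 1, a model within $\theta$ of the supremum has $\Delta\le\theta+C\gamma\sigma^2$. This gives:

- in case (a), $\delta\le C\theta$ and $\ell\le K\sqrt\theta$;
- in case (b), $\delta=o(\sigma\sqrt L)$ and $\ell\le K\sigma$.

Proposition 2 gives the claims about $A$. In both cases $\|A-A_0\|=o(\sigma^{1/3})$, which justifies the thresholding.

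Apply Theorem 1, with a larger constant $R$, to $w=tB_Ae_i$. Under Assumption 3 we have $T_w(z,v)=(z+w,v)$. Also $|w-tB_0e_i|\le C\|A-A_0\|$. Therefore

$$\mathrm{Err}\le\frac{C\delta}{\sigma\sqrt L}+\frac{K\ell\delta^{1/4}}{\sigma}+C(\ell+\sqrt\delta).$$

This is at most $K\theta^{3/4}/\sigma$ in case (a), and at most $o(1)+K\sigma^{1/4}$ in case (b). ∎

## Appendix C. Proofs for Section 6

### C.1 Proof of Theorem 3

(a) The renderer $F\circ\Psi$ and the factors $\tilde v=\Psi_z^{-1}v$ generate the same data. This renderer satisfies Assumption 1. The law of $\tilde v$ has the form (1), with

$$\tilde U(z,\tilde v)=U(z,\Psi_z\tilde v)+\tfrac12\big(|\tilde v|^2-|\Psi_z\tilde v|^2\big)+\log|\det D\Psi_z(\tilde v)|, \tag{18}$$

which has bounded gradient.

The construction in Appendix A.2 used orthogonality only to factorize the encoder. Applied to $F\circ\Psi$, it gives a full-covariance model with $\Delta\le C\gamma\sigma^2$ and $(c,s)\to(z,\tilde v)$ in probability. Its decoder is $F\circ\Psi$, which gives the stated limit.

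(b) Let $s=(v',\tau)$, with prior $\mathcal N(0,I)\otimes\mathrm{Unif}[0,1]$, and set

$$f(c,s)=\begin{cases}F(c,v'),&c_i<\tau,\\F(c,-v'),&c_i\ge\tau.\end{cases}$$

Let $\hat z(x)$ be the concept part of $\hat a(x)$, and let $\rho=C_1\sigma\sqrt L$ with $C_1$ large. The encoder proceeds as follows.

1. Draw $(c,v'')$ from the reference encoder.
2. Independently, draw $\tau$ uniformly from $\{\tau\in[0,1]:|\tau-\hat z_i(x)|>\rho\}$.
3. Put $v'=v''$ if $\hat z_i(x)<\tau$, and $v'=-v''$ otherwise.

The codes $c$ and $s$ are independent given $x$, so the model is admissible.

We compare its ELBO with that of the reference model. The label term is unchanged. The divergence from the prior increases by at most $-\log(1-2\rho)\le C\sigma\sqrt L$. The reconstruction equals $F(c,v'')$ unless $|c_i-\hat z_i(x)|>\rho$, which has probability at most $\sigma^8$. Since $\mathbb E|x-f|^4\le C$, that event costs at most $C\sigma^{-2}\sigma^4$. Hence $\Delta\le C\gamma\sigma^2+C\sigma\sqrt L\le C\sigma\sqrt L$.

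On the event $\{z_i<0,\ z_i+t>1\}$, with probability tending to one we have $\hat z_i(x)<\tau<c_i+t$. Since $w_i=t$, the output is then $F(c+w,-v'')$. This converges to $F(z+w,-v)$. ∎

### C.2 Proof of Theorem 4

(a) By Proposition 1, $\delta=o(\sigma\sqrt L)$ and $\ell\le K\sigma$. Thus (15), (17) and Lemma 1 give, for every fixed $w$,

$$\bar a(c+w,s)-T_w\big(\bar a(c,s)\big)\to0\quad\text{in }P\text{-probability}.$$

On bounded sets of $c$, the law of $(c+w,s)$ is at most a constant times the prior. We may therefore apply this convergence again at $c+w$, with shift $w'$. Comparing with the single shift $w+w'$ gives

$$T_{w'}T_w\,\bar a(c,s)-T_{w+w'}\,\bar a(c,s)\to0\quad\text{in }P\text{-probability}.$$

The law of $\bar a(c,s)$ converges to that of $(z,v)$, which has full support. By continuity, $T_{w'}\circ T_w=T_{w+w'}$.

The map $\Psi(z,v)=T_z(0,v)$ is a $C^1$ diffeomorphism that preserves $z$. So $\tilde F=F\circ\Psi$ renders the same data from $\Psi^{-1}(z,v)$. The group law gives $\tilde F_z=(F_z+F_v\Gamma)\circ\Psi$. By (7), this is orthogonal to the range of $F_v\circ\Psi$, which is the range of $\tilde F_v$.

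(b) For $n=1$, the group law follows from uniqueness for ordinary differential equations. So $\tilde F=F\circ\Psi$ is orthogonal.

Here $\Gamma$ is smooth and compactly supported. Hence $\Psi_z$ is the identity for large $|v|$, and $\partial_z\Psi_z=0$ for large $|z|$. It follows that $\tilde F$ satisfies Assumption 1 and that (18) has bounded gradient.

Theorem 2 now applies to $\tilde F$, whose counterfactual image is $F(T_t(z,v))$. The map $F$ is injective and $(z,v)$ has full support. So this image equals $F(z+t,v)$ almost surely for every $t$ if and only if $\Gamma\equiv0$. ∎
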